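\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{argmax}

\title{\LARGE \bf A Short Proof of the Zero-Shot Safety Guarantee\\ for Cascade Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the transfer safety theorem of Rabiei, Mishra and Paternain. The theorem bounds the probability that a policy trained on a reduced-order model stays safe on a cascade system whose inner state only tracks the commanded reference. We evaluate the safety value function of the reduced-order model along the deployed trajectory. Its means at two consecutive times are expectations of one Lipschitz function, taken first at the reference and then at the true inner state. A single telescoping sum then gives the theorem, with the original hypotheses and constants. The proof uses no auxiliary lemma, coupling or distance between trajectory laws. It also avoids two steps of the original argument that, as an example shows, do not hold in general.
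\end{abstract}

\section{Introduction}

Reinforcement learning (RL) on a cascade system becomes cheaper if the inner state, such as the attitude of a quadrotor, is treated as an input during training~\cite{rabiei2025}. At deployment, a low-level controller makes the inner state follow this input, and the tracking error may cause a safe policy to fail. Rabiei, Mishra and Paternain~\cite[Theorem~1]{rabiei2026} bound the resulting loss of safety probability in terms of the initial error, the variation of the reference and the quality of the controller.

Their argument, the only one we know for this theorem, compares two sets of dynamics. It averages out the inner state, bounds the worst-case mismatch of the resulting kernel, propagates this bound to the laws of whole trajectories, passes to marginals, and evaluates a double geometric sum. General perturbation bounds for trajectory laws, proved by induction or by sequential coupling, are given in~\cite{roberts2013,abate2014}. They also start from a uniform bound on the one-step mismatch, whereas the tracking error here is controlled only in expectation.

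The matching between the two models allows a more direct view. The deployed outer state follows the reduced-order dynamics \emph{exactly}, but with the true inner state as input in place of the reference. Only the effect of a wrong input has to be measured, and the ideas needed for this are known. Safety probabilities are value functions~\cite{abate2008}. Telescoping the value function of one process along another underlies the simulation lemma~\cite{kearns2002} and the performance difference lemma~\cite{kakade2002}. The closest uses are in imitation learning, with action-value functions that are Lipschitz in the action~\cite{maran2023},~\cite[App.~B.2]{simchowitz2025}; the former work also obtains this regularity from noise that is Lipschitz in total variation. Finally, subtracting a tracking term from a reduced-order safety certificate is a device from deterministic barrier methods~\cite{molnar2022,molnar2023}.

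Our contribution is to combine these ideas into a proof of the full theorem that rests on (i) one pair of identities for a single time step and (ii) one telescoping sum, which handles safety and tracking together. None of the results cited above is invoked in the proof.

Sections~\ref{sec_problem} and~\ref{sec_reduced} recall the two models. Section~\ref{sec_transfer} states the theorem and Section~\ref{sec_analysis} proves it. Section~\ref{sec_example} compares the two arguments on an example, and Section~\ref{sec_conclusion} concludes.

\section{Problem Formulation}\label{sec_problem}

We keep the setting of~\cite{rabiei2026} and its numbering of the assumptions. The full-order system has an outer state $S_t\in\mathcal{S}$, an inner state $X_t\in\mathcal{X}$, an outer input $A_t\in\mathcal{A}$ and an inner input $U_t\in\mathcal{U}$. All sets are Borel subsets of Euclidean spaces, and all maps and kernels are measurable. Given the states and inputs up to time $t$, the pair $(S_{t+1},X_{t+1})$ has law $\mathbb{P}_F(\cdot\mid S_t,X_t,A_t,U_t)$. The system is a cascade in the following sense.

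\begin{assumption}\label{as_cascade}
The $\mathcal{X}$-marginal of $\mathbb{P}_F(\cdot\mid s,x,a,u)$ depends only on $(x,u)$.
\end{assumption}

Fix a horizon $T\ge 1$ and a set $\mathcal{S}_{\mathrm{safe}}\subset\mathcal{S}$. We seek a lower bound on the probability of the event
\begin{equation}
\mathcal{E}:=\bigcap_{t=0}^{T}\{S_t\in\mathcal{S}_{\mathrm{safe}}\}.
\end{equation}

\section{Reduced-Order Model Training}\label{sec_reduced}

The reduced-order model keeps only the state $S_t$. Its input is a pair $(A_t,X_t^\star)\in\mathcal{A}\times\mathcal{X}$, where $X_t^\star$ is called the reference. At each step a policy draws this pair from $\pi(\cdot\mid S_t)$, and $S_{t+1}$ is then drawn from a kernel $\mathbb{P}_R(\cdot\mid S_t,A_t,X_t^\star)$. The next assumption links the two models.

\begin{assumption}\label{as_match}
For all $(s,x,a,u)$, the $\mathcal{S}$-marginal of $\mathbb{P}_F(\cdot\mid s,x,a,u)$ is $\mathbb{P}_R(\cdot\mid s,a,x)$.
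\end{assumption}

Given a bounded reward $r$ and a tolerance $\delta\in[0,1)$, training produces a policy
\begin{align}\label{eq_cmdp}
\pi_R^\star\in\argmax_{\pi}\ \ &\mathbb{E}_R^\pi\Big[\sum_{t=0}^{T}r(S_t,A_t,X_t^\star)\Big]\nonumber\\
\text{s.t.}\ \ &\mathbb{E}_R^\pi\Big[\sum_{t=0}^{T}\mathbf{1}\{S_t\notin\mathcal{S}_{\mathrm{safe}}\}\Big]\le\delta,
\end{align}
where $\mathbb{E}_R^\pi$ is the expectation in the reduced-order model under $\pi$. We write $\mathbb{P}_R(\mathcal{E})$ for the probability of $\mathcal{E}$ in this model under $\pi_R^\star$.

\section{Transfer Safety Guarantees}\label{sec_transfer}

At deployment, the pair $(A_t,X_t^\star)$ is again drawn from $\pi_R^\star(\cdot\mid S_t)$, given the past. A controller sets $U_t=K(X_t^\star,X_t)$, and the state moves according to $\mathbb{P}_F$. We denote probabilities and expectations for this closed-loop process by $\mathbb{P}_K$ and $\mathbb{E}_K$. The next two assumptions concern its tracking error and its references.

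\begin{assumption}\label{as_track}
There are $\alpha\in(0,1)$, $\beta>0$ and a norm $\|x\|_P=\sqrt{x^\top Px}$, with $P$ positive definite, such that $e_t:=\mathbb{E}_K[\|X_t-X_t^\star\|_P]$ obeys
\begin{equation}
e_t\le\alpha e_{t-1}+\beta\,\mathbb{E}_K\big[\|X_t^\star-X_{t-1}^\star\|_P\big],\quad t\ge1.
\end{equation}
\end{assumption}

\begin{assumption}\label{as_ref}
There are $d_1,\dots,d_T\ge0$ and $D>0$ with $\mathbb{E}_K[\|X_t^\star-X_{t-1}^\star\|_P]\le d_t$ for $1\le t\le T$ and $\sum_{t=1}^T d_t\le D$.
\end{assumption}

The last two assumptions concern the initial state and the regularity of the reduced-order kernel.

\begin{assumption}\label{as_init}
The law of $S_0$ is the same in both models.
\end{assumption}

\begin{assumption}\label{as_lip}
There is $L>0$ such that, for all $s,a,x,x'$,
\begin{equation}
\big\|\mathbb{P}_R(\cdot\mid s,a,x)-\mathbb{P}_R(\cdot\mid s,a,x')\big\|_{\mathrm{TV}}\le L\|x-x'\|_P.
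\end{equation}
\end{assumption}

Here $\|\mu-\nu\|_{\mathrm{TV}}$ is the supremum of $|\int f\,d\mu-\int f\,d\nu|$ over measurable $f$ with values in $[0,1]$. This is the usual distance $\sup_B|\mu(B)-\nu(B)|$, as in~\cite{rabiei2026}, because $\int f\,d\mu=\int_0^1\mu(f>v)\,dv$. We can now state~\cite[Theorem~1]{rabiei2026}.

\begin{theorem}[Rabiei, Mishra and Paternain]\label{thm_main}
If Assumptions~\ref{as_cascade}--\ref{as_lip} hold, the closed-loop system driven by the policy $\pi_R^\star$ of~\eqref{eq_cmdp} satisfies
\begin{equation}\label{eq_main}
\mathbb{P}_K(\mathcal{E})\ge 1-\delta-\frac{L}{1-\alpha}\,(e_0+\beta D).
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec_analysis}.
\end{proof}

The constant $L/(1-\alpha)$ is the total price of one unit of tracking error. That unit costs at most $L$ in safety probability now, and at most a fraction $\alpha$ of it survives to the next step. The proof deducts this price in advance.

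\section{Analysis}\label{sec_analysis}

This section contains the entire proof of Theorem~\ref{thm_main}. We abbreviate $(s_0,\dots,s_t)$ by $s_{0:t}$.

\begin{proof}
Let $V_T$ be the indicator function of $\mathcal{S}_{\mathrm{safe}}^{T+1}$, and for $t=T-1,\dots,0$ set
\begin{align*}
Q_t(s_{0:t},a,x)&:=\int V_{t+1}(s_{0:t},s')\,\mathbb{P}_R(ds'\mid s_t,a,x),\\
V_t(s_{0:t})&:=\int Q_t(s_{0:t},a,x)\,\pi_R^\star(da,dx\mid s_t).
\end{align*}
Thus $V_t(s_{0:t})\in[0,1]$ is the probability that the reduced-order model extends $s_{0:t}$ to a safe path. Evaluate it on the deployed system by setting $p_t:=\mathbb{E}_K[V_t(S_{0:t})]$. Then $p_T=\mathbb{P}_K(\mathcal{E})$. Moreover, $p_0=\mathbb{P}_R(\mathcal{E})$ by Assumption~\ref{as_init}, so the union bound and the constraint in~\eqref{eq_cmdp} give $p_0\ge1-\delta$, as in~\cite{paternain2023,rabiei2026}.

Fix $t<T$. In the deployed system, $(A_t,X_t^\star)$ has law $\pi_R^\star(\cdot\mid S_t)$ given $S_{0:t}$. By Assumption~\ref{as_match}, $S_{t+1}$ has law $\mathbb{P}_R(\cdot\mid S_t,A_t,X_t)$ given all states and inputs up to time $t$. These two facts give, respectively,
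\begin{equation}\label{eq_pair}
\begin{aligned}
p_t&=\mathbb{E}_K\big[Q_t(S_{0:t},A_t,X_t^\star)\big],\\
p_{t+1}&=\mathbb{E}_K\big[Q_t(S_{0:t},A_t,X_t)\big].
\end{aligned}
\end{equation}
Since $0\le V_{t+1}\le1$, Assumption~\ref{as_lip} makes $Q_t$ an $L$-Lipschitz function of $x$ in the norm $\|\cdot\|_P$. Hence
\begin{equation}\label{eq_step}
p_{t+1}\ge p_t-Le_t.
\end{equation}

Assumptions~\ref{as_track} and~\ref{as_ref} give $e_{t+1}\le\alpha e_t+\beta d_{t+1}$. We may take $e_0$, and so $e_1,\dots,e_T$, to be finite, since otherwise~\eqref{eq_main} is trivial. Let $\kappa:=L/(1-\alpha)$, so that $L+\kappa\alpha=\kappa$. Subtracting $\kappa$ times the bound on $e_{t+1}$ from~\eqref{eq_step} yields
\begin{equation}\label{eq_potential}
p_{t+1}-\kappa e_{t+1}\ge p_t-\kappa e_t-\kappa\beta d_{t+1}.
\end{equation}
Summing over $t=0,\dots,T-1$ and using $e_T\ge0$, we obtain $p_T\ge p_0-\kappa(e_0+\beta D)$, which proves~\eqref{eq_main}.
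\end{proof}

\begin{remark}
The proof uses neither Assumption~\ref{as_cascade} nor the optimality of $\pi_R^\star$, so~\eqref{eq_main} holds for every policy with $\mathbb{P}_R(\mathcal{E})\ge1-\delta$ under Assumptions~\ref{as_match}--\ref{as_lip}. In addition, the inequality $p_T\ge p_0-\kappa(e_0+\beta D)$ holds when $V_T$ is the indicator of any Borel set of paths. Applying it to a set and its complement shows that the two laws of $S_{0:T}$ are within $\kappa(e_0+\beta D)$ in total variation. This bound, an intermediate step in~\cite{rabiei2026}, is here a by-product.
\end{remark}

\section{Illustrative Example}\label{sec_example}

The following example is not needed for the proof. It shows that the constant in~\eqref{eq_main} is sharp, and it explains why we do not pass through the intermediate statements of~\cite{rabiei2026}.

Let $\mathcal{S}=\{0,1\}$, $\mathcal{S}_{\mathrm{safe}}=\{0\}$, $S_0=0$ and $\mathcal{X}=\mathcal{U}=[0,1]$, with a single outer input. Given the past, $S_{t+1}=1$ with probability $X_t$ in the full-order system and with probability $X_t^\star$ in the reduced-order model. The inner loop is
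\begin{equation}
X_{t+1}=U_t=\alpha X_t+(1-\alpha)X_t^\star.
\end{equation}
For the reward $r=-x^\star$ and $\delta=0$, the policy $X_t^\star\equiv0$ solves~\eqref{eq_cmdp}, and it gives $X_t=\alpha^tX_0$. All six assumptions hold with $P=L=\beta=1$, $d_t=0$ and any $D>0$.

\subsection{Sharpness of the Constant}

Take $X_0=\varepsilon\in(0,1/2)$, so that $e_0=\varepsilon$. Then
\begin{equation}
\mathbb{P}_K(\mathcal{E})=\prod_{t=0}^{T-1}(1-\alpha^t\varepsilon)=1-\frac{1-\alpha^T}{1-\alpha}\,\varepsilon+O(\varepsilon^2).
\end{equation}
Letting $D\to0$, then $\varepsilon\to0$, and then $T\to\infty$ shows that the factor $1/(1-\alpha)$ in~\eqref{eq_main} cannot be replaced by a smaller one that is independent of the horizon.

\subsection{Comparison with the Original Argument}

Proposition~1 of~\cite{rabiei2026} asserts that the mismatch $\Delta_1$ between the first outer transitions of the two models, maximized over all references, is at most $Le_0$. For $X_0=\varepsilon$, however,
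\begin{equation}
\Delta_1=\sup_{x^\star\in[0,1]}|\varepsilon-x^\star|=1-\varepsilon>Le_0.
\end{equation}
The mean tracking error says nothing about references that the policy never issues.

The argument in~\cite[Sec.~V]{rabiei2026} also factors the law of the deployed outer trajectory as that of a Markov chain. Now take $X_0$ uniform on $\{0,1\}$, so that $S_1=X_0$. Given $S_2=0$, the probability that $S_3=1$ is $\alpha^2$ if $S_1=1$ and is $0$ if $S_1=0$. Since the policy's outputs are constant, no such factorization exists.

Neither difficulty arises in~\eqref{eq_pair}, where both expectations are taken under the joint law of the deployed states and references. Theorem~\ref{thm_main} therefore stands as originally stated.

\section{Conclusion}\label{sec_conclusion}

We proved the zero-shot safety guarantee of~\cite{rabiei2026} by viewing the deployed system as the reduced-order model fed with an imperfect input. The expected safety value, less $L/(1-\alpha)$ times the tracking error, can fall at each step by at most a fixed multiple of the expected change in the reference. Summing this one inequality gives the theorem, for discrete and continuous state spaces alike.

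\end{document}
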